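# Best-of-Level: Minimax Inference-Time Alignment for Every Reward Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be aligned at inference time by drawing $N$ responses and choosing one with an inexact reward model. Hsu, Lei and Chen (2026) argued, by comparing upper bounds under a Beta model, that the best choice depends on the tail of the proxy reward. We determine this dependence for every proxy-reward distribution, every $N$, and every $L^p$ bound on the reward error with $2\le p<\infty$. A single rule, Best-of-Level (BoL), has regret at most five times that of the best rule that knows the distribution. It needs no tail index and no coverage coefficient. The ratio tends to one when an explicit effective budget $n$ tends to zero or to infinity. For large $n$ the ratio is at most $1+(c_*+o(1))/(p\sqrt n)$, with $c_*\approx0.17$, and no rule that must learn the distribution achieves a smaller constant. For Beta tails we locate the boundary between optimism and pessimism, and show that the optimal Tsallis order is $p/(p-1)$ for every tail index.

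## 1 Introduction

Sampling several responses and returning one of them is a simple way to turn inference compute into quality. Best-of-$N$ (BoN) returns the response that a reward model scores highest (Stiennon et al., 2020). With many candidates, it increasingly selects the errors of that model (Gao et al., 2023). Soft BoN (Verdun et al., 2025) and Inference-Time Pessimism (ITP; Huang et al., 2025) counter this by spreading the choice over several candidates.

The known guarantees say little about which method suits a given prompt. Huang et al. show that ITP, tuned to a coverage coefficient, is optimal up to constants in the worst case over proxy rewards. Hsu et al. (2026) bring the distribution of the proxy reward into the analysis. They prove a general regret bound and expand part of it for very light and very heavy Beta tails. They then propose Best-of-Tails (BoT), which converts an estimated tail index into the order of a Tsallis regularizer. However, their bound contains a term that decreases with neither the reward error nor $N$. It has no matching lower bound, and the conversion from tail index to order is heuristic.

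In this paper we replace the comparison of upper bounds by the minimax regret itself. Our main result, Proposition 1 in §2, bounds it from both sides for an arbitrary proxy-reward distribution, with the same leading term on each side. In §3 we apply this result to Beta tails. Light tails do favor optimism, up to a boundary that we compute. The best Tsallis order, however, is set by the norm in which the reward model is accurate.

In §4 we present BoL, the rule behind the upper bound. We prove that its loss from not knowing the distribution is unavoidable, including the leading constant. When a perfect response exists, BoL also reaches the regret rate of ITP with fewer samples than the guarantee for ITP requires. We discuss limitations in §5. The paper is theoretical, and the proofs are in the Appendix.

## 2 Inference-Time Alignment through Minimax Regret

We fix a prompt and drop it from the notation. The response space $\mathcal Y$ is infinite, with measurable singletons. The reference policy is $\pi_{\rm ref}$ and the proxy reward is $\hat r:\mathcal Y\to[0,1]$. Norms and expectations are under $\pi_{\rm ref}$ unless indicated otherwise. We write $J_r(\pi)=\mathbb E_\pi[r]$ and $x_+=\max(x,0)$, and $\Phi$ is the standard normal distribution function.

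Fix $p\in[2,\infty)$ and put $\alpha=p/(p-1)\in(1,2]$. The true reward $r^*$ is only known to lie in
$$\mathcal B=\{r:\mathcal Y\to[0,1]\ :\ \|r-\hat r\|_p\le\epsilon\}.$$
We assume $0<\epsilon\le\|\hat r\|_p$. For larger $\epsilon$, the proxy does not even exclude $r^*=0$.

**Selection rules.** A rule is a measurable map $w$ from $\mathcal Y^N$ to probability vectors. Given independent $Y_1,\dots,Y_N\sim\pi_{\rm ref}$, it returns $Y_i$ with probability $w_i$. This includes rejection sampling and early stopping with at most $N$ draws. The output law $\hat\pi_w$ has density at most $N$ with respect to $\pi_{\rm ref}$.

**Minimax regret.** Define
$$\mathsf{regret}(w)=\sup_{r^*\in\mathcal B}\Big[\sup_y r^*(y)-J_{r^*}(\hat\pi_w)\Big],\qquad \mathcal R^\star=\inf_w\mathsf{regret}(w).$$
The bracket is the regret studied by Hsu et al. The infimum is taken after $\pi_{\rm ref}$ and $\hat r$ are fixed, so $\mathcal R^\star$ is the regret of an oracle that knows both. By Lemma A.1, $1-\mathcal R^\star$ is also the largest expected true reward that $N$ samples can guarantee.

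Let $U=1-\hat r$ and $U_i=U(Y_i)$. Define the *critical gap* $t\in(0,1]$ and the *effective budget* $n$ by
$$\mathbb E(t-U)_+^p=\epsilon^p,\qquad n=N(\epsilon/t)^p. \tag{1}$$
An error of size $\epsilon$ is just enough to flatten every reward above $1-t$. Since $\epsilon^p\le t^p\Pr(U<t)$, at least $n$ candidates are expected above that level. Finally, let
$$L=\mathbb E\max\{t,\min_iU_i\},\qquad c_*=\max_{\theta>0}\theta\,\Phi(-\theta)=0.1699\ldots$$

**Proposition 1 (main result).** *For all $\pi_{\rm ref},\hat r,p,\epsilon$ and $N$ as above, the rule BoL of Algorithm 1 satisfies*
$$\underbrace{L}_{(i)}\ \le\ \mathcal R^\star\ \le\ \mathsf{regret}(\mathrm{BoL})\ \le\ L+\underbrace{t\,\omega(n)}_{(ii)}, \tag{2}$$
*where, for an absolute constant $K$,*
$$\omega(n)=\min\Big\{4,\ (2n)^{1/p},\ \frac{13}{\sqrt n},\ \frac{c_*}{p\sqrt n}+\frac K{n^{3/4}}\Big\}.$$
*In particular, $\mathsf{regret}(\mathrm{BoL})\le(1+\omega(n))\,\mathcal R^\star\le5\mathcal R^\star$.*

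No regularity of the tail is assumed, so the result covers atoms and multi-modal distributions. We discuss earlier work alongside the two terms.

**The unavoidable regret (term (i)).** This term combines the limit set by the reward error with the limit set by the sample size. Earlier lower bounds choose a hard proxy reward, whereas this one holds for every given proxy.

For $p=2$, let $C^\pi=\|d\pi/d\pi_{\rm ref}\|_2^2$. Huang et al. (2025, Proposition 2.3 and Theorem 4.1) identify $\epsilon\sqrt{C^\pi}$ as the worst-case regret against a comparator $\pi$, up to constants. Jain et al. (2026) extend that guarantee to private selection, and Sriraman and Block (2026) develop a worst-case theory for win-rates. Misra et al. (2026) find the best score-monotone rule when the joint law of the proxy and true rewards is given.

**The cost of learning the tail (term (ii)).** We know of no earlier bound comparing a sample-based alignment rule with $\mathcal R^\star$. The constant $c_*$ is familiar from minimax-regret choice between two treatments (Hirano and Porter, 2009; Stoye, 2009), and our lower bound uses the two-point argument from that setting. The main work is to show that no proxy distribution and no admissible error is asymptotically harder than this binary problem.

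**The selection weights.** The weights of BoL are not new. They are the $L_p$ water-pouring policy of Kumar et al. (2022, Theorems 3 and 4), applied to the sample. The optimization for $p=2$ appears in Anava and Levy (2016). Wang et al. (2026) obtain a related water-filling rule for robust RLHF, and Husain et al. (2021) relate regularization to reward robustness in general. These results concern a given set of actions. Here the candidates are random, and the error bound holds under $\pi_{\rm ref}$ but may fail on the sample.

## 3 Reward Tails and Minimax Regret

This section uses the model of Hsu et al.: $\Pr(U\le u)=u^{1/\kappa}$ on $[0,1]$. Large $\kappa$ means a heavy tail. Let
$$b=\frac{\Gamma(1+1/\kappa)\,\Gamma(p+1)}{\Gamma(p+1+1/\kappa)}.$$
Integrating in (1) gives
$$t=(\epsilon^p/b)^{\kappa/(p\kappa+1)},\qquad n=b\,N\,t^{1/\kappa}. \tag{3}$$

### 3.1 When Is Optimism Optimal?

**Proposition 2.** *Fix $\kappa$ and $p$, and let $\epsilon\to0$ and $N\to\infty$.*

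- ***Optimistic regime.*** *If $N\epsilon^{p/(p\kappa+1)}\to0$, then $\mathcal R^\star\sim\Gamma(1+\kappa)N^{-\kappa}$ and $\mathsf{regret}(\mathrm{BoN})/\mathcal R^\star\to1$.*
- ***Pessimistic regime.*** *If $N\epsilon^{p/(p\kappa+1)}\to\infty$, then $\mathcal R^\star\sim t$ and $\mathsf{regret}(\mathrm{BoN})/\mathcal R^\star\to\infty$.*

*In both regimes, $\mathsf{regret}(\mathrm{BoL})/\mathcal R^\star\to1$.*

For $N\asymp\epsilon^{-c}$, the boundary is $\kappa=1/c-1/p$. BoN is asymptotically optimal for lighter tails and loses an unbounded factor for heavier ones. This gives the dichotomy proposed by Hsu et al. a precise form, valid at every fixed $\kappa$.

### 3.2 Which Tsallis Order Is Optimal?

A *profile* is a bounded nonincreasing function $\phi:[0,\infty)\to[0,\infty)$ that is positive near zero and has $\int\phi(v)v^{1/\kappa}dv<\infty$. For a scale $s>0$, let $\pi_{\phi,s}\propto\pi_{\rm ref}\,\phi(U/s)$. Exponential re-weighting corresponds to $\phi(v)=e^{-v}$. Tsallis re-weighting of order $\alpha'>1$ corresponds to $\phi(v)=(1-v)_+^{1/(\alpha'-1)}$. We define the regret of these policies as we did for $\hat\pi_w$.

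**Proposition 3.** *For every $\kappa$ and every profile, the limit*
$$\Lambda(\phi)=\lim_{\epsilon\to0}\ \inf_{s>0}\ \mathsf{regret}(\pi_{\phi,s})/t$$
*exists and is at least $1$. It equals $1$ if and only if $\phi(v)$ is proportional to $(1-\sigma v)_+^{p-1}$ almost everywhere, for some $\sigma>0$.*

The only optimal Tsallis order is therefore $\alpha=p/(p-1)$, whatever $\kappa$ is. This agrees with the view of Kwa et al. (2024) that the tail of the *error* decides which regularizer is adequate.

A wrong profile with a well-tuned scale may cost little. For $p=2$ and $\kappa=1$, exponential re-weighting has $\Lambda=(9/8)^{1/3}$. A wrong scale costs much more. The weights in Algorithm 1 of Hsu et al., at order $\alpha'$ and temperature $\lambda$, have $s=1+\lambda/(\alpha'-1)>1$. By (A.9), at any fixed $\alpha'>1$ that policy has regret bounded away from zero for all $\lambda$, even when $r^*=\hat r$.

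## 4 BoL: Adapting without a Tail Index

BoL keeps the order fixed at $\alpha$ and adapts the scale, by solving (1) on the sample.

> **Algorithm 1: Best-of-Level.** Input: $N$, $p$, $\epsilon$.
> 1. Draw $Y_1,\dots,Y_N\sim\pi_{\rm ref}$ and compute $r_i=\hat r(Y_i)$.
> 2. Find the unique level $\hat\ell\in\mathbb R$ with $\frac1N\sum_i(r_i-\hat\ell)_+^p=\epsilon^p$.
> 3. Return $Y_i$ with probability proportional to $(r_i-\hat\ell)_+^{p-1}$.

### 4.1 The Price of Not Knowing the Tail

A rule that is not told $\pi_{\rm ref}$ must use the same map $w$ for different reference policies. The next result shows that this forces a loss of the size of term (ii).

**Proposition 4.** *Fix $p$ and $m>0$. For all sufficiently large $N$ there are $\epsilon$, a proxy $\hat r$, and two reference policies with effective budgets in $[m/2,2m]$, such that every rule $w$ satisfies*
$$\mathsf{regret}(w)\ge\Big(1+\frac{\min\{m^{1/p},m^{-1/2}\}}{50p}\Big)\mathcal R^\star$$
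*for at least one of them. As $m\to\infty$, the two can be chosen with effective budgets $(1+o(1))m$ and with the factor replaced by*
$$1+\frac{c_*-o(1)}{p\sqrt m}.$$

Thus, for fixed $p$, the function $\omega$ has the optimal order at every effective budget. As $n\to\infty$, it also has the optimal constant.

### 4.2 Guarantees in Terms of Coverage

**Proposition 5.** *For every $r^*\in\mathcal B$ and every policy $\pi$ with density $f=d\pi/d\pi_{\rm ref}$,*
$$J_{r^*}(\pi)-J_{r^*}(\hat\pi_{\rm BoL})\le2\epsilon\|f\|_\alpha+e^{-n}+t\,\omega(n). \tag{4}$$
*If $p=2$ and $J_{r^*}(\pi)=1$, then*
$$J_{r^*}(\pi)-J_{r^*}(\hat\pi_{\rm BoL})\le10\,\epsilon\sqrt{C^\pi}+e^{-N/(4C^\pi)}. \tag{5}$$

Bound (5) applies whenever the reference policy can produce a perfect response, as in verifiable tasks. For $\epsilon\sqrt{C^\pi}<1$, it gives regret $O(\epsilon\sqrt{C^\pi})$ at every $N\ge4C^\pi\log(1/(\epsilon\sqrt{C^\pi}))$, without knowledge of $C^\pi$.

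Theorem 4.1 of Huang et al. reaches this rate with $N$ of order $(\sqrt{C^\pi}/\epsilon)\log(\sqrt{C^\pi}/\epsilon^2)$ and a regularizer tuned to $C^\pi$. Their Theorem 3.4 for BoN uses about as few samples as (5). It loses a factor $\sqrt{\log(1/\epsilon)}$ and requires $N$ to be tuned to the coverage.

### 4.3 Practical Implementation

The level lies within $\epsilon N^{1/p}$ of the top score and can be found by bisection. For $p=2$, sorting and a quadratic equation give it exactly.

The error bound need not be exact. For any fixed rule, regret is nondecreasing in $\epsilon$ and $\mathsf{regret}/\epsilon$ is nonincreasing. The second fact follows from Lemma A.1 by shrinking $r^*$ toward $\hat r$. Both facts pass to $\mathcal R^\star$. Hence running BoL with another radius $\epsilon'\le\|\hat r\|_p$ gives regret at most $5\max(\epsilon/\epsilon',\epsilon'/\epsilon)\,\mathcal R^\star$.

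## 5 Final Remark

**Limitations.** BoL needs an error bound for the prompt, and our notion of optimality is worst-case over all errors that satisfy it. When $n$ is of constant order, (2) determines $\mathcal R^\star$ only up to a constant factor. Against a comparator of low value and at moderate $N$, ITP tuned to that comparator can have a better guarantee than (4). Appendix A.6 shows that this is true of every rule that stays within a constant factor of $\mathcal R^\star$ on all instances.

**Future directions.** The range $1\le p<2$ and the exact price of adaptation at fixed $n$ remain open. It would also be useful to divide a sample budget among prompts, and to test BoL with trained reward models.

## A Omitted Proofs and Theoretical Results

We begin with two lemmas. The second collects classical inequalities.

**Lemma A.1.** *A policy $\pi$ with bounded density has regret $\sup_{r\in\mathcal B}(1-J_r(\pi))$.*

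*Proof.* The regret is at most this quantity because rewards are at most $1$. Conversely, let the density be at most $M$, and fix $r\in\mathcal B$ and $\xi\in(0,1)$. Since $\mathcal Y$ is infinite, some $y_0$ has $\pi_{\rm ref}(\{y_0\})\le(\xi\epsilon)^p$. Set $r'(y_0)=1$, and $r'=(1-\xi)r+\xi\hat r$ elsewhere. Then $\|r'-\hat r\|_p\le(1-\xi)\epsilon+\xi\epsilon$, so $r'\in\mathcal B$. Also $\sup r'=1$ and $J_{r'}(\pi)\le J_r(\pi)+\xi+M(\xi\epsilon)^p$. Let $\xi\to0$. ∎

**Lemma A.2 (Chernoff; Berry–Esseen).** *Let $X$ be a sum of i.i.d. $[0,1]$-valued variables, with mean $\mu$ and variance $\sigma^2$. Then $\sigma^2\le\mu$. For $0<\eta\le1$,*
$$\Pr(X<\mu/2)\le e^{-\mu/8},\qquad\Pr(|X-\mu|>\eta\mu)\le2e^{-\eta^2\mu/3}.$$
*If $\sigma>0$, then $|\Pr(\pm(X-\mu)\ge x)-\Phi(-x/\sigma)|\le C_0/\sigma$ for all $x$, where $C_0$ is absolute.*

### A.1 Proof of Proposition 1

**Part 1: Lower bound.** Take $r^*=\min(\hat r,1-t)$. Then $\hat r-r^*=(t-U)_+$, so $r^*\in\mathcal B$ by (1). Since $1-r^*=\max(t,U)$, every rule has $1-J_{r^*}(\hat\pi_w)\ge L$. Lemma A.1 gives $\mathcal R^\star\ge L\ge t$.

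**Part 2: Normalization and a first bound.** Fix any $r^*\in\mathcal B$ and define
$$u_i=\frac{U_i}t,\qquad e_i=\frac{|r^*(Y_i)-\hat r(Y_i)|}t,\qquad\tau=\frac{1-\hat\ell}t,\qquad a_i=(\tau-u_i)_+ .$$
Put $S=\sum_i(1-u_i)_+^p$ and $T=\sum_ie_i^p$. The definitions and Lemma A.2 give
$$\sum_ia_i^p=n,\qquad\mathbb ES=n,\qquad\operatorname{Var}S\le n,\qquad\mathbb ET\le n.$$
Let $D=n/\sum_ia_i^{p-1}$. The weights of BoL are $w_i=Da_i^{p-1}/n$, so $D=\sum_iw_ia_i$. Hence $D\le\max_ia_i=\tau-u_{\min}\le n^{1/p}$.

We have $1-J_{r^*}(\hat\pi_{\rm BoL})\le t\,\mathbb EQ$, where
$$Q=\sum_iw_i(u_i+e_i)=\tau+\frac Dn\sum_i\big(a_i^{p-1}e_i-a_i^p\big). \tag{A.1}$$
It therefore suffices to prove $\mathbb EQ\le L/t+\omega(n)$.

By Hölder's inequality,
$$Q\le\tau+D\big((T/n)^{1/p}-1\big)\le u_{\min}+\max(n,T)^{1/p}\le u_{\min}+(n+T)^{1/p}.$$
For any event $G$, we have $\Pr(G)+\mathbb E[u_{\min}\mathbf 1_{G^c}]\le\mathbb E\max(1,u_{\min})=L/t$. A second use of Hölder's inequality gives
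$$\mathbb EQ\le L/t+\mathbb E[(Q-1)\mathbf 1_G]+(2n)^{1/p}\Pr(G^c)^{1-1/p}. \tag{A.2}$$
Taking $G=\emptyset$ proves the bound $(2n)^{1/p}$. For $n\le8$, this also proves the bounds $4$ and $13/\sqrt n$. For $n\ge1$, the last term of (A.2) is at most $\sqrt{2n\Pr(G^c)}$.

**Part 3: Controlling an arbitrary reward error.** Let $G_0=\{S\ge n/2\}$. If $\tau\ge1$, then $a_i\ge\tau(1-u_i)_+$ because $u_i\ge0$, and so $n\ge\tau^pS$. Therefore, on $G_0$,
$$\tau^p\le\max(1,n/S)\le2,\qquad D\le\tau\le\sqrt2,\qquad\tau-1\le\frac{2(n-S)_+}{pn}. \tag{A.3}$$

We claim that for every $\eta\in(0,1]$ there is a random variable $W$ such that
$$Q\le\tau+\frac D{pn}\big(S-n+\eta|S-n|+W\big)\ \text{ on }G_0,\qquad\mathbb EW_+\le\frac{12}\eta. \tag{A.4}$$
This will show that the reward error enters only at lower order.

Put
$$A_i=a_i^{p/2},\qquad B_i=(1-u_i)_+^{p/2},\qquad d_i=A_i-B_i,\qquad V_i=e_i^{p/2}-B_i.$$
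Since $p\ge2$, the weighted AM–GM inequality gives
$$a_i^{p-1}e_i\le\tfrac2pA_ie_i^{p/2}+\big(1-\tfrac2p\big)A_i^2.$$
This is the refinement of Young's inequality due to Kittaneh and Manasrah (2010). It follows that
$$p\sum_i\big(a_i^{p-1}e_i-a_i^p\big)\le\sum_i2A_i(B_i+V_i-A_i)=S-n+\sum_i\big(2B_iV_i+2d_iV_i-d_i^2\big).$$
On $G_0$ we have $|d_i|\le\sqrt2$, so
$$2d_iV_i-(1+\eta)d_i^2\le\chi(V_i),\qquad\text{where }\chi(x)=\min\Big\{\frac{x^2}{1+\eta},\ 2\sqrt2\,|x|\Big\}.$$
The nonzero $d_i$ all have the sign of $\tau-1$. Thus $\sum_id_i^2\le\sum_i|A_i^2-B_i^2|=|S-n|$. With (A.1), this proves the first half of (A.4) for
$$W=\sum_i\big(2B_iV_i+\chi(V_i)\big).$$

The summands of $W$ are i.i.d. Let $v=N\mathbb EV_1^2$. If $v=0$, then $W=0$ almost surely, so assume $v>0$. The inequality $N\mathbb E(B_1+V_1)^2\le n=N\mathbb EB_1^2$ gives $2N\mathbb E[B_1V_1]\le-v$. Using also $B_i\le1$, we obtain
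$$-\mathbb EW\ge\frac{\eta v}{1+\eta},\qquad\operatorname{Var}W\le(2+2\sqrt2)^2v\le24v.$$
Apply $x_+\le(x+z)^2/(4z)$ with $z=-\mathbb EW>0$. This gives $\mathbb EW_+\le6(1+\eta)/\eta$, which completes (A.4).

**Part 4: Explicit bounds for $n\ge8$.** Take $\eta=1$ and $G=G_0$. Lemma A.2 gives $\Pr(G_0^c)\le e^{-n/8}$. Also $\mathbb E(S-n)_+=\mathbb E(n-S)_+\le\sqrt n/2$. Combining (A.2)–(A.4),
$$\mathbb EQ-L/t\le\frac{1+\sqrt2}{p\sqrt n}+\frac{12\sqrt2}{pn}+\sqrt{2n}\,e^{-n/16}\le\frac{1.21}{\sqrt n}+\frac{8.5}n+\sqrt{2n}\,e^{-n/16}.$$
The right side decreases on $[8,\infty)$ and is less than $4$ at $n=8$. Since $ne^{-n/16}\le16/e$, it is also at most $(1.21+3.01+8.33)/\sqrt n\le13/\sqrt n$.

**Part 5: The sharp constant.** We may assume $n\ge16$, since smaller $n$ are covered by taking $K\ge32$. Put $\eta=n^{-1/4}\le1/2$. All constants in $O(\cdot)$ below are absolute.

*A good event.* Let
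$$\hat H(s)=\sum_i(s-u_i)_+^p,\qquad H(s)=\mathbb E\hat H(s).$$
Both functions are convex and continuously differentiable. They satisfy
$$H(1)=n,\qquad\hat H(1)=S,\qquad\hat H(\tau)=n,\qquad\hat H'(\tau)=pn/D.$$
Let $s_0\in(0,1)$ solve $H(s_0)=(1-\eta)n$, and let $s_1=2^{1/p}$. Since $u_i\ge0$, we have $sH'(s)\ge pH(s)$. Hence $H'\ge p(1-\eta)n$ on $[s_0,\infty)$.

Let $G$ be the event that
$$|S-n|\le\eta n/2\qquad\text{and}\qquad(1-\eta)H'\le\hat H'\le(1+\eta)H'\ \text{ on }[s_0,s_1].$$
To bound $\Pr(G^c)$, consider $s_1$ together with the points $z_j\in[s_0,s_1]$ defined by $H'(z_j)=(1+\eta/3)^jH'(s_0)$ for $j\ge0$. By monotonicity, relative error at most $\eta/3$ at these points implies relative error at most $\eta$ on the whole interval.

For $s\le s_1$, the summands of $\hat H'(s)/(2p)$ lie in $[0,1]$. Lemma A.2 and a union bound give
$$\Pr(G^c)\le2e^{-\sqrt n/12}+4\sum_{j\ge0}\exp\Big(-\frac{\sqrt n\,(1+j\eta/3)}{108}\Big)=O\big(e^{-\sqrt n/108}\big).$$
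So the last term of (A.2) is $O(n^{-3/4})$. Since $G\subset G_0$, (A.3) and (A.4) give
$$\mathbb E[(Q-1)\mathbf 1_G]\le\mathbb E[M\mathbf 1_G]+O(n^{-3/4}),\qquad M=\tau-1+\frac{S-n}{\hat H'(\tau)}. \tag{A.5}$$

*Passing to the population.* On $G$ we have $\tau\le s_1$ by (A.3). We also have $\tau\ge s_0$, because
$$\hat H(s_0)=S-\int_{s_0}^1\hat H'\le n+\eta n/2-(1-\eta)\eta n\le n.$$
Put $X=H(\tau)-n=\int_1^\tau H'$. Since $n-S=\int_1^\tau\hat H'$, on $G$ we can write
$$n-S=(1+\theta_1)X,\qquad\hat H'(\tau)=(1+\theta_2)H'(\tau),\qquad|\theta_1|,|\theta_2|\le\eta. \tag{A.6}$$

For $x\ge-\eta n$, define $k(x)=1/H'(H^{-1}(n+x))$. This function is positive, continuous, nonincreasing, and at most $1/(p(1-\eta)n)$. We have $\tau-1=\int_0^Xk$ and $1/H'(\tau)=k(X)$. Thus, on $G$,
$$M=\psi(X)+O\big(\eta|S-n|/n\big),\qquad\psi(x)=\int_0^x\big(k(z)-k(x)\big)\,dz. \tag{A.7}$$
The error term has expectation $O(n^{-3/4})$.

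*Reduction to binary decisions.* Let $\mu$ be the measure $-dk$ on $[-\eta n,\infty)$. Its total mass is at most $1/(p(1-\eta)n)$. By Fubini's theorem,
$$\psi(x)=\int|z|\,\mathbf 1\{z\text{ lies between }0\text{ and }x\}\,\mu(dz).$$
By (A.6), if $z$ lies between $0$ and $X$, then $\operatorname{sign}(z)(n-S)\ge(1-\eta)|z|$. Therefore
$$\mathbb E[\psi(X)\mathbf 1_G]\le\frac1{p(1-\eta)^2n}\ \sup_{x>0,\ \pm}\ x\Pr\big(\pm(S-n)\ge x\big). \tag{A.8}$$

Let $\sigma^2=\operatorname{Var}S\le n$. If $\sigma=0$, the supremum is zero, so assume $\sigma>0$.

- For $x\ge6\sigma$, Chebyshev's inequality bounds the product in (A.8) by $\sigma/6\le c_*\sigma$.
- For $x\le6\sigma$, Lemma A.2 bounds it by $x\Phi(-x/\sigma)+6C_0\le c_*\sigma+6C_0$.

So (A.8) is at most $c_*/(p\sqrt n)+O(n^{-3/4})$. Together with (A.2), (A.5) and (A.7), this proves the last bound in $\omega$. The ratio statement follows from $t\le L\le\mathcal R^\star$. ∎

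### A.2 Proof of Proposition 2

Direct integration gives
$$\mathbb E\min_iU_i=\frac{\Gamma(1+\kappa)\Gamma(N+1)}{\Gamma(N+1+\kappa)}\sim\Gamma(1+\kappa)N^{-\kappa}.$$
Moreover, $\max(t,\mathbb E\min_iU_i)\le L\le t+\mathbb E\min_iU_i$.

By (3), the two regimes are $n\to0$, where $t=o(N^{-\kappa})$, and $n\to\infty$, where $N^{-\kappa}=o(t)$. In both, $\omega(n)\to0$. Proposition 1 then gives the claims about $\mathcal R^\star$ and BoL.

The expected reward error of the response chosen by BoN is at most $\mathbb E\max_i|r^*-\hat r|(Y_i)\le\epsilon N^{1/p}=tn^{1/p}$. So $\mathsf{regret}(\mathrm{BoN})\le L+tn^{1/p}$, which settles the first regime.

In the second regime, lower $\hat r$ by $\min(1/2,tn^{1/p})$ on $\{U\le N^{-\kappa}\}$. This set has probability $1/N$, so the new reward is in $\mathcal B$ once $N^{-\kappa}\le1/2$. BoN selects from the set with probability at least $1-1/e$. By Lemma A.1,
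$$\mathsf{regret}(\mathrm{BoN})/t\ge(1-1/e)\min\{1/(2t),\,n^{1/p}\}\to\infty.\qquad∎$$

### A.3 Proof of Proposition 3

Put $a=1/\kappa$ and $\nu(dv)=av^{a-1}dv$ on $[0,\infty)$. Define
$$I_0=\int\phi\,d\nu,\qquad I_1=\int v\phi\,d\nu,\qquad I_\alpha=\Big(\int\phi^\alpha d\nu\Big)^{1/\alpha},$$
$$F(\sigma)=\frac{\sigma I_1+b^{1/p}\sigma^{-a/p}I_\alpha}{I_0}.$$
The function $F$ is continuous and diverges at $0$ and $\infty$, so it attains its minimum. We show that $\Lambda(\phi)=\min F$. Let $g$ be the density of $\pi_{\phi,s}$.

**Part 1: Upper bound.** By Hölder's inequality, the regret is at most $\mathbb E[gU]+\epsilon\|g\|_\alpha$. As $s\to0$, substituting $u=sv$ gives
$$\mathbb E[gU]\sim sI_1/I_0,\qquad\|g\|_\alpha\sim s^{-a/p}I_\alpha/I_0.$$
By (3), $\epsilon=b^{1/p}t^{1+a/p}$. So if $s/t\to\sigma\in(0,\infty)$, this upper bound is $(1+o(1))\,tF(\sigma)$.

**Part 2: Lower bound.** Take any sequence of scales as $\epsilon\to0$, and pass to a subsequence with $s/t\to\sigma\in[0,\infty]$. We use Lemma A.1 in each of three cases.

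*Case $\sigma=\infty$.* For $s\le1$ we have $\mathbb E[gU]\ge s\int_0^1v\phi\,d\nu/I_0$. For $s\ge1$, monotonicity of $\phi$ gives $\mathbb E[gU]\ge\mathbb E[U\phi(U)]/\phi(0)$. Hence
$$\mathbb E[gU]\ge c\min(s,1), \tag{A.9}$$
where $c>0$ depends only on $\phi$ and $\kappa$. Taking $r^*=\hat r$ shows that $\mathsf{regret}/t\to\infty$.

*Case $\sigma=0$.* Lower $\hat r$ by $\min(1/2,\epsilon s^{-a/p})$ on $\{U\le s\}$. This is admissible once $s\le1/2$. The policy gives this set mass at least $\int_0^1\phi\,d\nu/I_0>0$. Since $\epsilon s^{-a/p}/t\to\infty$, again $\mathsf{regret}/t\to\infty$.

*Case $0<\sigma<\infty$.* Lower $\hat r$ by $\epsilon(g/\|g\|_\alpha)^{\alpha-1}\mathbf 1\{U\le1/2\}$. This function has $L^p$ norm at most $\epsilon$. It is uniformly $O(\epsilon s^{-a/p})=O(t)$, so the new reward is in $\mathcal B$ for small $\epsilon$. The value of the policy drops by $(1-o(1))\epsilon\|g\|_\alpha$. Hence $\mathsf{regret}/t\to F(\sigma)$.

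**Part 3: The case of equality.** We have $\int(1-\sigma v)_+^pd\nu=b\sigma^{-a}$. By Hölder's inequality,
$$I_0-\sigma I_1\le\int\phi(v)(1-\sigma v)_+\,d\nu\le I_\alpha\,b^{1/p}\sigma^{-a/p}.$$
This says that $F(\sigma)\ge1$. Equality holds exactly when $\phi(v)\propto(1-\sigma v)_+^{p-1}$ almost everywhere. ∎

### A.4 Proof of Proposition 4

**Part 1: Two instances.** For a parameter $\theta>0$, set
$$k=\max(1,m),\qquad\zeta=\theta/\sqrt k,\qquad\Delta=\tfrac12\min(1,m)^{1/p},\qquad\epsilon=\Delta(k/N)^{1/p}.$$
Our choices of $\theta$ will ensure $\zeta\le1/2$.

Let $\mathcal Y=[0,2)$ and $A=[0,1)$. Put $\hat r=\frac12+\Delta\mathbf 1_A$. The policy $\pi_\pm$ is uniform on each of $A$ and $A^c$, with $\pi_\pm(A)=k(1\pm\zeta)/N$. We take $N$ large enough that these masses are at most $1/2$.

The critical gaps satisfy
$$t_+=\tfrac12-\Delta+\Delta(1+\zeta)^{-1/p},\qquad\tfrac12\le t_-\le\tfrac12+\epsilon.$$
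Since $N\epsilon^p=2^{-p}m$, both effective budgets lie in $[(1-\zeta)m,(1+\zeta)m]$ for large $N$.

**Part 2: Regret on each instance.** Put $\gamma_+=1-(1+\zeta)^{-1/p}$ and $\gamma_-=(1-\zeta)^{-1/p}-1$. By convexity, $\gamma_-\ge\zeta/p\ge\gamma_+$.

Let $x_\pm$ be the probability that $w$ returns a point of $A$ under $\pi_\pm$. Lowering $\hat r$ on $A$ by $\Delta(1\pm\zeta)^{-1/p}$ is admissible under $\pi_\pm$. By Lemma A.1,
$$\mathsf{regret}_+(w)\ge\tfrac12-x_+\Delta\gamma_+,\qquad\mathsf{regret}_-(w)\ge\tfrac12+x_-\Delta\gamma_-.$$

Returning $Y_1$ shows that $\mathcal R^\star_\pm\le\frac12+\epsilon$. Under $\pi_+$, consider instead the rule that returns the first candidate in $A$, or $Y_1$ if there is none. It returns a point of $A$ with probability $\bar x=1-(1-\pi_+(A))^N\ge1-e^{-k}$, and its output is uniform within each of $A$ and $A^c$. Hölder's inequality on each part gives
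$$\mathcal R_+^\star\le\tfrac12-\bar x\Delta+\bar x\,\epsilon\,\pi_+(A)^{-1/p}+2\epsilon=\tfrac12-\bar x\Delta\gamma_++2\epsilon. \tag{A.10}$$
Averaging over the two instances, one of them has
$$\mathsf{regret}(w)-\mathcal R^\star\ge\tfrac12\Delta\gamma_+(\bar x-x_++x_-)-2\epsilon.$$

The number of candidates in $A$ is sufficient for the pair $\pi_\pm$. So $x_+-x_-$ is at most the total variation distance between two binomial laws. As $N\to\infty$, that distance tends to the distance $d$ between $\mathrm{Poisson}(k(1+\zeta))$ and $\mathrm{Poisson}(k(1-\zeta))$, and $\epsilon\to0$. Uniformly in $w$, one instance therefore has
$$\frac{\mathsf{regret}(w)}{\mathcal R^\star}-1\ge\Delta\gamma_+(1-e^{-k}-d)-o_N(1), \tag{A.11}$$
provided $1-e^{-k}-d>0$, as it will be below.

**Part 3: Choice of $\theta$.** First take $\theta=1/8$. The KL divergence of $\mathrm{Poisson}(\lambda_-)$ from $\mathrm{Poisson}(\lambda_+)$ is at most $(\lambda_+-\lambda_-)^2/\lambda_+$, which here is at most $4\theta^2$. Pinsker's inequality gives $d\le0.177$. Also $\gamma_+\ge(9/8)^{-3/2}\zeta/p\ge0.83\,\zeta/p$. The main term of (A.11) is then at least
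$$\frac{0.83\cdot0.455}{16p}\min\{m^{1/p},m^{-1/2}\}>\frac{\min\{m^{1/p},m^{-1/2}\}}{50p}.$$
This proves the first claim.

For the second claim, let $\theta$ maximize $\theta\Phi(-\theta)$ and let $m\to\infty$. The Poisson likelihood ratio is monotone, so $d$ is the largest difference between the two distribution functions. The central limit theorem gives $d\to1-2\Phi(-\theta)$. Since $\Delta=1/2$ and $\gamma_+\sim\theta/(p\sqrt m)$, the main term of (A.11) is asymptotic to $c_*/(p\sqrt m)$. ∎

### A.5 Proof of Proposition 5

Hölder's inequality gives
$$t-\mathbb E[fU]\le\mathbb E[f(t-U)_+]\le\epsilon\|f\|_\alpha,\qquad\mathbb E[fU]\le1-J_{r^*}(\pi)+\epsilon\|f\|_\alpha.$$
Hence $t\le1-J_{r^*}(\pi)+2\epsilon\|f\|_\alpha$. Since $\Pr(U<t)\ge n/N$, we also have $L-t\le\Pr(\min_iU_i>t)\le e^{-n}$. Proposition 1 and Lemma A.1 now yield
$$1-J_{r^*}(\hat\pi_{\rm BoL})\le t+e^{-n}+t\,\omega(n),$$
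and (4) follows.

If $p=2$ and $J_{r^*}(\pi)=1$, then $t\le2\epsilon\sqrt{C^\pi}$, and so $n\ge N/(4C^\pi)$. Using $\omega\le4$ gives (5). ∎

### A.6 A Remainder in (4) Is Necessary

Let $p=2$ and $\epsilon=1/(2\sqrt N)$. Use the two-level construction of A.4 with $\Delta=1/2$ and $\pi_{\rm ref}(A)=m/N$. Let $x_m$ be the probability that a rule returns a point of $A$. Suppose the rule has regret at most $K_0\mathcal R^\star$ on all these instances.

Its regret is at least $(1-x_m)/2$. The argument for (A.10) gives $\mathcal R^\star\le e^{-m}/2+1/(2\sqrt m)+2\epsilon$. So there is an $m\ge1$, depending only on $K_0$, with $x_m\ge1/2$ for all large $N$.

Now compare this instance with the one having $\pi_{\rm ref}(A)=1/(4N)$. Under the latter, the likelihood ratio of the sample has second moment at most $e^{8m^2}$. The Cauchy–Schwarz inequality gives $x_{1/4}\ge e^{-8m^2}/4$.

On this second instance, $r^*=\frac12\mathbf 1_{A^c}$ belongs to $\mathcal B$, and
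$$J_{r^*}(\pi_{\rm ref})-J_{r^*}(\hat\pi_w)\ge\frac{e^{-8m^2}}8-\frac1{8N}.$$
This stays bounded away from zero, although $\epsilon\sqrt{C^{\pi_{\rm ref}}}=\epsilon\to0$. ∎
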